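# Limits on Detecting Background Changes across Experimental Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural recordings contain changes shared by all experimental conditions as well as changes specific to one of them. Blythe, Meinecke, von Bünau and Müller model these as two superposed systems and separate them by pooling conditions. We ask how strong the shared change must be before *any* method can tell that it is there. We consider Gaussian data with bounded covariances, $D$ channels, $K\ge2$ conditions and two epochs of $n\ge D$ samples. The shared change has bounded rank, and each condition has a fixed number $r$ of changing sources in a uniformly random subspace. If the strengths of these sources may depend on their subspace to a fixed positive degree, however small, and $D$ exceeds a constant, then the detection threshold has order
$$\frac1{\sqrt n}\max\left\{\sqrt{\frac DK},\ \frac1{\sqrt D}\Big(\frac{D^2}{K}\Big)^{\frac1{4r+2}}\right\}.$$
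Thus condition-specific changes cost only a constant factor up to $K=D^2$, after which every method slows to the rate $K^{-1/(4r+2)}$. Under unrestricted dependence the same formula holds up to a factor $\log K$, provided $D\gtrsim\log^2K$.

## 1 Introduction

The distribution of a neural recording drifts for several reasons at once. A user of a Brain Computer Interface (BCI) may improve at one imagined movement, which affects a single condition, while a loosening electrode affects them all. Blythe et al. [2] describe such data as the sum of a *background* system and a *condition-specific* system. They estimate the background by applying Stationary Subspace Analysis (SSA) [19] to epochs which pool all conditions.

Their guarantee assumes that the condition-specific changes are bounded and lie in uniformly distributed subspaces. It bounds what is left of these changes after pooling by a term which decreases with the number of conditions $K$, plus terms which decrease only with the dimension $D$. To decide whether a BCI subject has a background change at all, they use a heuristic and leave a principled treatment open.

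This paper determines how well that decision can be made, by pooling or by any other means. It is tempting to blame the $D$-dependent terms on pooling, and to expect a method which inspects each condition separately to converge at the usual rate $K^{-1/2}$. We show that this is so only up to $K=D^2$. We construct condition-specific systems, with exactly uniform subspaces, which cancel a background change in every moment of order at most $2r$. We then give a test, based on moments of order up to $2r+1$, which shows that the resulting lower bound has the right order in $n$, $D$ and $K$ simultaneously. The precise assumptions are in Section 2.3.

Without condition-specific changes, the threshold $\sqrt{D/(nK)}$ is the classical one for a spiked covariance matrix [4, 14]. Tests within a single SSA system are studied in [17], and common subspaces without individual components in [1]. The closest work concerns joint and individual variation in several matrices, where tests [8] and minimax estimation rates [16, 20] are available. Those rates are established for individual components strong enough to be estimated within each matrix. The information-theoretic bound of Yang and Ma [20] decays as $K^{-1/2}$, while slower convergence is shown for particular spectral algorithms [12, 20]. Our slow rate applies to all methods, and is caused by sources too weak to be seen in any single condition.

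We borrow several ideas. Lower bounds by moment matching go back to [3, 11], and moment tensors are used to compare high-dimensional mixtures in [5]. Hiding a common shift among individual shifts is central to the estimation of null distributions [10]. Products over independent samples are used to estimate spectral polynomials in [9]. The exponent $1/(4r+2)$ also occurs for mixtures with $r+1$ components [6], although here the mixing law is continuous and only the rank is constrained. To our knowledge, the cancelling construction, the matching test and the transition at $K=D^2$ are new.

Section 2.1 states the model, Section 2.2 describes the test and Section 2.3 gives the results. The proofs are in the appendices.

## 2 Model and Detection Method

We write $\|\cdot\|$ for the operator norm of a matrix, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product of matrices or tensors, and $X^\circ=X-(\operatorname{tr}X/D)I$.

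### 2.1 Generative Model

In [2], the signal in condition $k$ is $\mathbf x_k(t)=A\mathbf s(t)+B_k\mathbf r_k(t)$, and only a few sources in each system are non-stationary. We work with the covariance matrices in two epochs. In condition $k=1,\dots,K$ we observe $n$ independent samples from each of
$$\mathcal N(0,S_k)\qquad\text{and}\qquad\mathcal N(0,\,S_k+C+R_k).$$
The background change $C$ is a fixed symmetric $D\times D$ matrix of rank at most $b$, where $b\ge1$. The condition-specific change $R_k$ is symmetric, and its range lies in a subspace $V_k$ of dimension $r\ge1$. We assume the following.

1. The triples $(S_k,V_k,R_k)$ are independent and identically distributed, with unknown law.
2. Both covariance matrices have operator norm at most $\Gamma$, where $\Gamma\ge2$.
3. $V_k$ is uniformly distributed. Given the eigenvalues of $R_k$, it has density at most $M$ with respect to the uniform law.

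The parameter $M\in(1,\infty]$ limits how far the origin of a change may depend on its strength. The hypotheses of the guarantee in [2] place no limit on this, which corresponds to $M=\infty$.

Fix $\alpha\in(0,1)$. The *detection threshold* $\varepsilon^*$ is the infimum of those $\varepsilon$ for which some test of
$$H_0:\ C=0\qquad\text{against}\qquad H_1:\ \|C\|\ge\varepsilon$$
has worst-case errors of the first and second kind summing to at most $\alpha$. Constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $r,b,\Gamma,M,\alpha$. We put $\kappa=1$ if $M<\infty$ and $\kappa=\log(eK)$ if $M=\infty$.

### 2.2 Detection Method

The test looks for the increase in rank which $C$ causes when it is added to $R_k$. To handle minors, we regard matrices as the elements of degree one in the commutative algebra $\bigoplus_j\Lambda^j\mathbb R^D\otimes\Lambda^j\mathbb R^D$, whose product is $(x\otimes y)\wedge(x'\otimes y')=(x\wedge x')\otimes(y\wedge y')$. Then $X^{[j]}=X^{\wedge j}/j!$ is the array of $j\times j$ minors of $X$. Define a number $e_j(X)$ and a matrix $F_j(X)$ by
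$$e_j(X)=\|X^{[j]}\|_F^2,\qquad\langle F_j(X),A\rangle=\langle A\wedge X^{[j]},X^{[j+1]}\rangle\quad\text{for all }A.$$
For symmetric $X$ we have $F_0(X)=X$ and $F_1(X)=\operatorname{tr}(X^2)X-X^3$. In general $F_j$ vanishes on matrices of rank at most $j$. Pooling averages $F_0$, whereas we average all of $F_0,\dots,F_r$.

The test has two steps and uses constants $L_0,\dots,L_3\ge1$.

*Step 1: strong backgrounds.* For $k=1,2$, let $Z_k$ be $\sqrt{n/D}$ times the second sample covariance minus the first. Let $\Pi_k$ project onto the eigenvectors of $Z_k$ whose eigenvalues exceed $L_0$ in modulus. Reject if $\|\Pi_1\Pi_2\|\ge1/2$.

*Step 2: weak backgrounds.* In each condition, take $2r+2$ disjoint blocks of $\lfloor n/(2r+2)\rfloor$ samples from each epoch. Let $Y_0,\dots,Y_{2r+1}$ be the blockwise differences of sample covariances, divided by $\tau=L_1\sqrt{D/n}$. Put $W(X)=\prod_{i\le r}(1+s_i(X)^2)$, where $s_1\ge s_2\ge\cdots$ are the singular values. For $0\le j\le r$, define a symmetric matrix $\Xi_j$ and a number $\xi_j$ by
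$$\langle\Xi_j,A\rangle=\frac{\langle A\wedge Y_1\wedge\dots\wedge Y_j,\ Y_{j+1}\wedge\dots\wedge Y_{2j+1}\rangle}{j!\,(j+1)!\,W(Y_0)},\qquad
\xi_j=\frac{\langle Y_1\wedge\dots\wedge Y_j,\ Y_{j+1}\wedge\dots\wedge Y_{2j}\rangle}{j!^2\,W(Y_0)}.$$
Let $U_j$ be the inner product of the averages of $\Xi_j^\circ$ over two disjoint sets of $\lfloor K/2\rfloor$ conditions. Let $z_j=|\bar\xi_j|+L_2/\sqrt K$, where $\bar\xi_j$ is the average over all conditions, and let $z_{r+1}=0$. Reject if, for some $j$,
$$U_j>L_3\Big(\frac{\kappa^2z_jz_{j+1}}{D^2}+\frac1K\Big).\tag{1}$$

Each statistic expands into a bounded number of matrix products and traces. For $n\ge D$ the test therefore takes $O(KnD^2)$ operations.

### 2.3 Theoretical Results

Put
$$\Phi=\frac1{\sqrt{nD}}\max\left\{\Big(\frac{D^2}K\Big)^{1/2},\ \Big(\frac{D^2}K\Big)^{1/(4r+2)}\right\}.$$
The first result says that a background of this order can be neither detected nor located.

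**Proposition 2.1.** *Let $M\in(1,\infty]$, $K\ge1$ and $n\ge D\ge\max(r,3)$. There is a constant $c_0>0$ such that $\varepsilon^*\ge c_0\Phi$. More precisely, there is a model with $C=0$, and for each unit vector $u$ a model with $C=c_0\Phi\,uu^\top$, such that for uniformly distributed $u$:*

*(i) the two error probabilities of any test sum to more than $\alpha$;*

*(ii) any unit vector $\hat u$ computed from the data satisfies $\Pr(|\hat u^\top u|\ge1/2)\le\sqrt2\,e^{-D/32}$.*

*Proof.* This is shown in Appendix A. ∎

The second result says that the example cannot be substantially improved.

**Proposition 2.2.** *There are constants $D_0,c_1,L_0,\dots,L_3$ with the following property. If $K\ge2$ and $n\ge D\ge D_0\kappa^2$, then the worst-case errors of the test in Section 2.2, against $\|C\|\ge c_1\kappa\Phi$, sum to at most $\alpha$. Hence, in this range,*
$$\varepsilon^*\asymp\Phi\quad(1<M<\infty),\qquad\qquad\Phi\lesssim\varepsilon^*\lesssim\Phi\log(eK)\quad(M=\infty).$$

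*Proof.* This is shown in Appendix B. ∎

To interpret these results, take $M<\infty$. For $K\le D^2$ the threshold has order $\sqrt{D/(nK)}$, just as if the condition-specific systems were stationary. In particular, two conditions suffice to detect a background of size $O(\sqrt{D/n})$ beneath condition-specific changes of size one. The background need not be the stronger system.

For $K\ge D^2$ the number of sources enters the exponent. Halving $\Phi$ now takes $2^{4r+2}$ times as many conditions, which is $64$ for one source and $1024$ for two. The threshold does tend to zero for fixed $n$ and $D$, so the dimension need not grow. However, no method goes quickly below the level $(nD)^{-1/2}$.

The assumption $M>1$ deserves comment. If the law of $R_k$ is known to be exactly rotation invariant, then $\mathbb ER_k$ is a multiple of $I$. The traceless part of the pooled difference is then unbiased for $C^\circ$, and the rate $K^{-1/2}$ returns for fixed $n$ and $D>b$. Proposition 2.1 shows that this rate does not survive any fixed amount of dependence between strength and origin, even when the subspaces remain exactly uniform.

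## 3 Concluding Discussion

Uniformly distributed origins make the condition-specific changes nearly orthogonal to any given background. We have shown that the remaining overlap matters. Its effect on detection is a constant factor up to $D^2$ conditions, and beyond that it determines the rate. Any guarantee under the hypotheses of [2], for any algorithm, must respect Proposition 2.1.

The results extend to any fixed number of epochs. One applies the test to each pair of epochs, and confines the change in the example to a single epoch. We have not determined how the constants depend on $r$ or $M$, nor whether the logarithm is needed for $M=\infty$. For locating the background we have proved only a lower bound. The constants of the test are conservative, and would need calibration before use on EEG data.

# Appendices

## A Proof of Proposition 2.1

We first construct laws whose moments agree up to order $2r$. We then bound their higher moments, keeping track of $D$, and convert this into a bound on likelihood ratios.

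Throughout, $S_k=I$, so only the second epoch is informative. Put $\varepsilon=c_0\Phi$ and $C=\varepsilon uu^\top$. Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the data from one condition under the models to be constructed, and let $f_u=d\mathbb P_u/d\mathbb P_0-1\in L^2(\mathbb P_0)$. For any fixed $\zeta\in(0,1/32]$ and sufficiently small $c_0$, we shall prove
$$\big(1+\langle f_u,f_{u'}\rangle\big)^K\le\exp\{\zeta(Dt^2+1)\},\qquad t=u^\top u'.\tag{2}$$

### A.1 Reduction to (2)

For independent uniform unit vectors, the inner product $t$ has moments
$$\mathbb Et^{2l}=\prod_{i=0}^{l-1}\frac{2i+1}{D+2i}.\tag{3}$$
So the even moments of $\sqrt D\,t$ are at most those of a standard Gaussian. By (2),
$$1+\chi^2\big(\mathbb E_u\mathbb P_u^{\otimes K}\,\|\,\mathbb P_0^{\otimes K}\big)=\mathbb E_{u,u'}(1+\langle f_u,f_{u'}\rangle)^K\le e^\zeta(1-2\zeta)^{-1/2}.$$
The errors of any test sum to at least $1-\frac12\sqrt{\chi^2}$, which gives (i) for small $\zeta$.

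For (ii), let $\mathcal E_u=\{|\hat u^\top u|\ge1/2\}$. The Gaussian comparison gives $\mathbb E_u\mathbb P_0^{\otimes K}(\mathcal E_u)\le2e^{-D/8}$. By Cauchy–Schwarz and (2) with $t=1$,
$$\mathbb E_u\mathbb P_u^{\otimes K}(\mathcal E_u)\le\big(e^{\zeta(D+1)}\,2e^{-D/8}\big)^{1/2}\le\sqrt2\,e^{-D/32}.$$

Let $\mathbb Q=\mathcal N(0,I)^{\otimes n}$, and let $\ell_A$ be the density of $\mathcal N(0,I+A)^{\otimes n}$ with respect to $\mathbb Q$. For $\|A\|,\|A'\|<1$, a Gaussian integral gives
$$\int\ell_A\ell_{A'}\,d\mathbb Q=\det(I-AA')^{-n/2}.\tag{4}$$

If $K\le D^2$, we use the classical example $R_k=0$, with $V_k$ uniform. The left side of (2) is then $(1-\varepsilon^2t^2)^{-nK/2}\le\exp(c_0^2Dt^2)$, as required. From now on, $K>D^2$.

### A.2 The construction

Let $\beta\in(0,1)$ be a small constant, fixed before $c_0$. Define
$$\eta=\frac{c_0}\beta\Big(\frac{D^2}K\Big)^{1/(4r+2)},\qquad\gamma=\eta\sqrt{D/n},\qquad\text{so that}\quad\varepsilon=\beta\gamma/D.$$
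We take $c_0$ so small that $(r+1)\gamma\le1/4$.

Let $s$ equal $0$ with probability $1/2$ and otherwise be uniform on $[-1,1]$. Let $v$ be an independent uniform unit vector. The null model takes $r$ independent copies of $(s,v)$ and sets
$$R=\gamma\sum_{i=1}^rs_iv_iv_i^\top,\qquad V=\operatorname{span}(v_1,\dots,v_r).\tag{5}$$
If $\mu$ is the law of $\gamma svv^\top$, then $R$ has the convolution law $\nu_0=\mu^{*r}$.

For a signed measure $\sigma$ on symmetric matrices, write $T_l(\sigma)=\int A^{\otimes l}\,d\sigma(A)$. The measure $h=\mu-\delta_0$ has $T_0(h)=T_1(h)=0$. It is the image of the law of $(s,v)$ weighted by $\chi(s)=1-2\cdot\mathbf 1\{s=0\}$.

We next find a small weight with which one uniformly oriented source imitates the shift $-C$. Let $q_0,\dots,q_{4r}$ be the polynomials of degree at most $4r$ such that $\int_{-1}^1q_l(x)x^i\,dx=\mathbf 1\{i=l\}$ for $0\le i\le 4r$. Those of even index are even functions. Let $p_D$ be the density of $x=\sqrt D\,u^\top v$. It is proportional to $(1-x^2/D)^{(D-3)/2}$, and is bounded below on $[-1,1]$ uniformly in $D\ge3$. For $1\le l\le2r$ put
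$$\psi_l(s)=4q_l(s)\mathbf 1\{s\ne0\},\qquad\varphi_l(x)=\frac{\mathbf 1\{|x|\le1\}}{p_D(x)}\sum_{i=0}^lD^{i-l}q_{2i}(x).$$
These functions are bounded by a constant, and
$$\mathbb E\psi_l(s)s^i=\mathbf 1\{i=l\}\quad(0\le i\le2r),\qquad\mathbb E\varphi_l(x)(u^\top v)^{2i}=D^{-l}\quad(0\le i\le l).$$

Average a homogeneous polynomial $p$ of degree $2l$ over the orthogonal maps fixing $u$. On the sphere, the result has the form $\sum_{i\le l}p_i(u^\top v)^{2i}$ with $\sum_ip_i=p(u)$. Hence $\mathbb E\varphi_l(x)v^{\otimes2l}=D^{-l}u^{\otimes2l}$. Define
$$g_u(s,v)=\sum_{l=1}^{2r}(-\beta)^l\psi_l(s)\varphi_l(\sqrt D\,u^\top v),$$
and let $G_u$ be the image, under $(s,v)\mapsto\gamma svv^\top$, of the law of $(s,v)$ weighted by $g_u$. We have shown that
$$T_l(G_u)=T_l(\delta_{-C}-\delta_0)\qquad(0\le l\le2r).\tag{6}$$

The alternative model keeps (5), but gives $(s_i,v_i)_{i\le r}$ the following density with respect to the null law:
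$$1+g_u(s_1,v_1)\sum_{l=0}^{r-1}\ \prod_{i=2}^{l+1}\chi(s_i).\tag{7}$$
This equals $1+O(\beta)$, so it is positive for small $\beta$. Since $g_u$ has mean zero in $s_1$, it is a probability density and $V$ remains exactly uniform. Under the null law, $V$ is independent of the eigenvalues of $R$ by rotation invariance. Under (7), its conditional density is therefore $1+O(\beta)\le M$ for small $\beta$. Thus both models satisfy the assumptions of Section 2.1.

Since $\mu-h=\delta_0$, we have the telescoping identity
$$\Psi:=\sum_{l=0}^{r-1}h^{*l}*\mu^{*(r-1-l)}=\mu^{*r}-h^{*r}.$$
Under (7), $R$ has law $\nu_u=\nu_0+G_u*\Psi$. With $H_u=\delta_C-\delta_0$, the laws of the total change in the two models differ by
$$\sigma_u=\delta_C*\nu_u-\nu_0=H_u*\nu_0+G_u*\Psi+H_u*G_u*\Psi.\tag{8}$$

By (6), moments of order at most $2r$ are unchanged if we replace $G_u$ by $\delta_{-C}-\delta_0$. This replacement turns the last two terms of (8) into $-H_u*\Psi$, and hence turns $\sigma_u$ into $H_u*h^{*r}$. The moments of $H_u$ start at order one, and those of each $h$ at order two. Therefore
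$$T_l(\sigma_u)=0\qquad(0\le l\le2r).\tag{9}$$

### A.3 The higher moments

**Lemma A.1.** *Let $u\mapsto f_u$ be a continuous even map from the unit sphere of $\mathbb R^D$, $D\ge3$, into a real Hilbert space. If $\langle f_u,f_{u'}\rangle$ depends only on $t=u^\top u'$, then*
$$\langle f_u,f_{u'}\rangle\le\|\mathbb E_uf_u\|^2+\|f_u\|^2\Big(t^2+\frac1{D-1}\Big).$$

*Proof.* By Schoenberg's theorem [15], the kernel equals $\sum_l\pi_l\mathcal G_l(t)$ with $\pi_l\ge0$, where the Gegenbauer polynomials are normalized by $\mathcal G_l(1)=1$. Only even $l$ occur, $\pi_0=\|\mathbb E_uf_u\|^2$, and $\sum_l\pi_l=\|f_u\|^2$. Laplace's formula [13] states that $\mathcal G_l(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,y)^l$, where $y$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. The base of this power has modulus at most one. So $|\mathcal G_l(t)|\le t^2+\mathbb Ey^2$ for $l\ge2$. ∎

In both applications below, continuity holds because rotations act continuously on $L^2$.

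Put $d_l=\min(1,l/D)^{l/2}$ and $d_0=1$. Say that $\sigma$ has *size* $a$ if, for some constant $B$,
$$\|T_l(\sigma)\|_F\le a\,B^{l+1}\gamma^ld_l\qquad\text{for all }l\ge0.$$
Sizes multiply under convolution, because $d_id_{l-i}\le d_l$ and
$$\|T_l(\sigma*\sigma')\|_F\le\sum_i\binom li\|T_i(\sigma)\|_F\,\|T_{l-i}(\sigma')\|_F.$$
We now bound the factors in (8).

*The measures $\nu_0$ and $\Psi$ have size $1$.* By (3), $\|\mathbb Ev^{\otimes2l}\|_F^2=\mathbb Et^{2l}\le2^ld_l^2$. So $\mu$ and $h$ have size $1$, and the claim follows.

*The measure $H_u$ has size $D^{-1/2}$, and $\mathbb E_uH_u$ has size $D^{-1}$.* We have $T_0(H_u)=0$ and $\|T_l(H_u)\|_F=\varepsilon^l\le D^{-l/2}\gamma^ld_l$ for $l\ge1$. For the average, only $l=1$ needs a better bound, and there $\|\varepsilon I/D\|_F\le\gamma d_1/D$.

*The measure $G_u$ has size $D^{-1/2}$, and $\mathbb E_uG_u$ has size $D^{-1}$.* The tensor $\gamma^{-l}T_l(G_u)$ is a combination, with bounded coefficients, of the tensors $\mathbb E_v\varphi_i(\sqrt D\,u^\top v)v^{\otimes2l}$ for $1\le i\le2r$. The squared norm of such a tensor does not depend on $u$, so it equals
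$$\mathbb E_{v,v'}\Big[(v^\top v')^{2l}\,\mathbb E_u\varphi_i(\sqrt D\,u^\top v)\varphi_i(\sqrt D\,u^\top v')\Big]\lesssim\mathbb E\,t^{2l}\Big(t^2+\frac1D\Big)\le\frac{2l+2}D\,2^ld_l^2.$$
Here we used Lemma A.1, $\mathbb E\varphi_i=D^{-i}$ and (3). Averaging $G_u$ over $u$ replaces $\varphi_i$ by the constant $D^{-i}$, which gives the second claim.

By (8), $\sigma_u$ has size $D^{-1/2}$ and $\mathbb E_u\sigma_u$ has size $D^{-1}$.

### A.4 The likelihood ratios

Expanding $\det(I-AA')^{-n/2}=\exp\{\frac n2\sum_{p\ge1}\operatorname{tr}((AA')^p)/p\}$ gives
$$\det(I-AA')^{-n/2}=\sum_{l\ge0}\frac1{l!}\sum_{\pi\in\mathfrak S_l}\ \prod_{\text{cycles }o\text{ of }\pi}\frac n2\operatorname{tr}\big((AA')^{|o|}\big),$$
uniformly for $\|A\|,\|A'\|\le1/4$. Each product of traces is the inner product of $A^{\otimes l}$ with a fixed index permutation of $A'^{\otimes l}$. Moreover,
$$\frac1{l!}\sum_{\pi}(n/2)^{\#\text{cycles}}=\frac1{l!}\prod_{i=0}^{l-1}\Big(\frac n2+i\Big)\le\big(e(1+n/l)\big)^l,$$
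and $(1+n/l)\min(1,l/D)\le2n/D$ since $n\ge D$.

Let $\sigma$ be $\sigma_u$ or $\mathbb E_u\sigma_u$, and let $a$ be its size. Integrating (4) against $\sigma\otimes\sigma$ and using (9), we obtain for small $c_0$
$$\Big\|\int\ell_A\,d\sigma(A)\Big\|_{L^2(\mathbb Q)}^2\le a^2B^2\sum_{l\ge2r+1}(2eB^2\eta^2)^l\lesssim a^2\eta^{4r+2}.$$

Under the null model, $R=0$ with probability $2^{-r}$, so $d\mathbb P_0/d\mathbb Q\ge2^{-r}$. Hence
$$\|f_u\|^2\lesssim\eta^{4r+2}/D,\qquad\|\mathbb E_uf_u\|^2\lesssim\eta^{4r+2}/D^2.$$
The construction is even in $u$ and commutes with orthogonal maps. Lemma A.1 therefore gives
$$K\langle f_u,f_{u'}\rangle\lesssim\frac{K\eta^{4r+2}}{D^2}(Dt^2+1)=(c_0/\beta)^{4r+2}(Dt^2+1).$$
Since $1+\langle f_u,f_{u'}\rangle\ge0$, this proves (2) for small $c_0$. ∎

## B Proof of Proposition 2.2

We show that Step 1 detects every background larger than a constant times $\sqrt{D/n}$. For smaller backgrounds we bound the fluctuations of the statistics in Step 2. We then find an index $j$ at which the background outweighs the condition-specific bias.

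We use a standard bound [18, Theorem 4.6.1]. With probability at least $1-2e^{-y}$, the sample covariance of $m$ draws from $\mathcal N(0,\Sigma)$ has operator norm error $\lesssim\|\Sigma\|\big(\sqrt{(D+y)/m}+(D+y)/m\big)$. We write $P$ for the projector onto $V$, and $P^\perp=I-P$.

### B.1 Strong backgrounds

Write $Z_k=\sqrt{n/D}\,(C+R_k)+N_k$. Choose $L_0$ so that $\|N_1\|,\|N_2\|\le L_0/10$ with probability at least $1-\alpha/8$, and work on this event.

Suppose $C=0$. A unit vector $x$ in the range of $\Pi_k$ equals $Z_ky$ for some $y$ with $|y|\le1/L_0$. Then $|P_k^\perp x|=|P_k^\perp N_ky|\le1/10$, so $\|\Pi_1\Pi_2\|\le1/5+\|P_1P_2\|$. Since $\mathbb E\|P_1P_2\|_F^2=r^2/D$, Step 1 rejects with probability at most $\alpha/4$ when $D_0$ is large.

Suppose instead that $\sqrt{n/D}\,Cu=\lambda u$, where $|u|=1$ and $|\lambda|=\sqrt{n/D}\,\|C\|\ge11L_0$. Then
$$\lambda u=Z_kP_k^\perp u+\sqrt{n/D}\,CP_ku-N_kP_k^\perp u,$$
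so $|(I-\Pi_k)u|\le1/10+|P_ku|$. Since $\mathbb E|P_ku|^2=r/D$, both of these distances are at most $1/5$ with probability at least $1-\alpha/4$. In that case $\|\Pi_1\Pi_2\|\ge3/5$, and Step 1 rejects.

It remains to analyse Step 2 when $\|C\|<11L_0\sqrt{D/n}$. Put
$$c=C/\tau,\qquad\rho=R/\tau,\qquad f=\|c\|_F\le11L_0\sqrt b/L_1.$$
We take $L_1$ large enough that $f\le1$. No implied constant below depends on $L_1$, or on the constants $L_4,L_5$ introduced later.

### B.2 Fluctuations

Given the parameters $(S,V,R)$ of a condition, $Y_a=\rho+c+E_a$, where the $E_a$ are independent and centred. Conditionally on the parameters,
$$\mathbb E\langle E_a,A\rangle^2\lesssim\|A\|_F^2/D\quad\text{for all }A,\qquad\mathbb E\|E_a\|^{4r}\lesssim1.\tag{10}$$
The first bound follows from the variance of a Gaussian quadratic form, and the second from the bound quoted above.

By Weyl's inequality, the ratio $W(X+E)/W(X)$ and its reciprocal are at most $(2+2\|E\|^2)^r$. Hence
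$$w:=\mathbb E[W(Y_0)^{-1}\mid S,V,R]\asymp W(\rho)^{-1},\qquad\mathbb E[W(Y_0)^{-2}\mid S,V,R]\lesssim W(\rho)^{-2}.\tag{11}$$
Independence of the blocks gives
$$m_j:=\mathbb E\,\Xi_j^\circ=\mathbb E[wF_j(\rho+c)]^\circ,\qquad\mathbb E\xi_j=\mathbb E[w\,e_j(\rho+c)].$$

**Lemma B.1.** *If $\Xi_j$ and $\Xi_j'$ come from different conditions, then $\mathbb E\langle\Xi_j,\Xi_j'\rangle^2\lesssim1$. Also $\mathbb E\xi_j^2\lesssim1$.*

*Proof.* Condition on the parameters. The matrix $X=\rho+c$ has rank at most $r+b$. By Weyl's inequality, any product of its eigenvalues with distinct indices has modulus at most $\prod_{i\le r}(1+s_i(\rho))\lesssim W(\rho)^{1/2}$. So $X^{\wedge i}$ is a sum of boundedly many wedge products of rank-one projectors, with coefficients $O(W(\rho)^{1/2})$.

An inner product of wedge products of symmetric matrices is a signed sum of products of traces, in which each matrix occurs once and each trace contains at least two matrices. Indeed, for rank-one arguments $xy^\top$ it is a product of two determinants of inner products, and one expands these and uses multilinearity.

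Substitute $Y_a=X+E_a$, and likewise in the other condition. Apart from the two weights, $\langle\Xi_j,\Xi_j'\rangle$ becomes a sum of boundedly many products of traces, with coefficients $O(W(\rho)W(\rho'))$. Each trace is that of a nonempty word in noise matrices and rank-one projectors. Each noise matrix occurs at most once in a product, so its traces are independent.

A word without noise has trace at most one in modulus. Any other word is, up to cyclic order, $E_1Q_1\cdots E_pQ_p$, where each $Q_i$ is $I$ or a product of projectors. By (10), we may replace the $E_i$ one at a time by matrices with independent $\mathcal N(0,1/D)$ entries, losing a constant factor in the second moment. The second moment of the trace then equals $\prod_i(\|Q_i\|_F^2/D)\le1$.

The weights are conditionally independent of these expressions, so (11) proves the first claim. The same expansion of $\xi_j$ has coefficients $O(W(\rho))$, which proves the second. ∎

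The quantity $\mathbb E\langle\Xi_j,\Xi_j'\rangle^2$ is the squared Hilbert–Schmidt norm of the second moment operator of $\Xi_j$. The covariance operator of $\Xi_j^\circ$ therefore has bounded Hilbert–Schmidt norm. It follows that
$$\mathbb EU_j=\|m_j\|_F^2,\qquad\operatorname{Var}U_j\lesssim\|m_j\|_F^2/K+1/K^2.$$
By Chebyshev's inequality we can fix $L_2$ so that, with probability at least $1-\alpha/4$, for all $j\le r$,
$$\tfrac12\|m_j\|_F^2-\frac{L_2}K\le U_j\le2\|m_j\|_F^2+\frac{L_2}K,\qquad\mathbb E\xi_j\le z_j\le\mathbb E\xi_j+\frac{2L_2}{\sqrt K}.\tag{12}$$

### B.3 The null hypothesis

Write $e_j=e_j(\rho)$ and $a_j=\mathbb E[we_j]$. The number $e_j$ is the $j$-th elementary symmetric function of the squared singular values of $\rho$. Since $\rho$ has rank at most $r$, we have $\sum_{j\le r}e_j=W(\rho)$, and so
$$a_{r+1}=0,\qquad\sum_{j=0}^ra_j\asymp1.\tag{13}$$

**Lemma B.2.** *Let $A$ be a fixed symmetric matrix with $\|A\|_F=1$ and $\operatorname{tr}A=0$. For all $i,l$,*
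$$\mathbb E\Big[w\sqrt{e_ie_l}\,\big(\sqrt D\,\|AP\|_F+D\,\|PAP\|_F\big)\Big]\lesssim\kappa\sqrt{a_ia_l}+1/K.$$

*Proof.* Write a standard Gaussian vector as $y=|y|v$, with $v$ uniform and independent of $|y|$. For $p\ge2$, Gaussian hypercontractivity [7] bounds the $L^p$ norm of a quadratic polynomial in $y$ by $p-1$ times its $L^2$ norm. Applied to $y^\top Ay$ and $|Ay|^2$, this shows that $D\,v^\top Av$ and $\sqrt D\,|Av|$ have $L^p$ norms $O(p)$.

Take a uniformly random orthonormal basis $v_1,\dots,v_r$ of $V$. Apply these bounds to the uniform unit vectors $v_i$ and $(v_i\pm v_l)/\sqrt2$, $i\neq l$. It follows that $J=\sqrt D\|AP\|_F+D\|PAP\|_F$ has $L^p$ norms $O(p)$, and hence an exponential tail.

The variable $g=\sqrt{e_ie_l}/W(\rho)$ lies in $[0,1]$ and depends only on the eigenvalues of $R$. If $M<\infty$, then $\mathbb EgJ\le M\,\mathbb Eg\,\mathbb EJ$. If $M=\infty$, truncating $J$ at a large constant times $\log(eK)$ gives $\mathbb EgJ\lesssim\kappa\,\mathbb Eg+1/K$. Finally, $w\sqrt{e_ie_l}\asymp g$ by (11), and $\mathbb Eg\lesssim\sqrt{a_ia_l}$ by Cauchy–Schwarz. ∎

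We need two facts about wedge products. First, $\|x\wedge y\|_F\lesssim\|x\|_F\|y\|_F$ in bounded degree, because each coefficient of $x\wedge y$ is a sum of boundedly many products, and each product is used at most once. Second, $\rho^{[j+1]}$ lies in $\Lambda^{j+1}V\otimes\Lambda^{j+1}V$. So in an inner product with $\rho^{[j+1]}$, a factor $A$ may be replaced by $PAP$.

For $A$ as in Lemma B.2, these facts give
$$\big|\mathbb E[w\langle A\wedge\rho^{[j]},\rho^{[j+1]}\rangle]\big|\lesssim\kappa\sqrt{a_ja_{j+1}}/D+1/K.\tag{14}$$
If $C=0$, this bounds $\|m_j\|_F$, and $\mathbb E\xi_j=a_j$. We can therefore fix $L_3$ so that (1) fails for every $j$ on the event (12). The error of the first kind is then at most $\alpha/2$.

### B.4 Weak backgrounds

Let $\delta=D/\sqrt K$, let $L_5\ge L_4$ be large constants, and suppose that
$$f\ge L_5\kappa\max\{\delta,\delta^{1/(2r+1)}\}/D.$$
This holds whenever $\|C\|\ge L_1L_5\kappa\Phi$. Put
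$$\theta=\min\Big\{1,\frac{Df}{L_4\kappa}\Big\},\qquad\phi=\frac f\theta=\max\Big\{f,\frac{L_4\kappa}D\Big\}.$$
Given $L_4$, we can make $\phi$ as small as we wish by increasing $L_1$ and $D_0$. We also have
$$\theta^{2r+1}\ge K^{-1/2},\qquad f\theta^{2r}\ge L_5K^{-1/2}.\tag{15}$$
This is immediate if $\theta=1$. Otherwise it follows from $\theta^{2r+1}\ge(L_5/L_4)\delta$ and $f=L_4\kappa\theta/D$.

Choose $j\in\{0,\dots,r\}$ to maximize $a_j\theta^{-2j}$. This index is the effective number of condition-specific sources at scale $\theta$. By (13),
$$a_i\le\theta^{2(i-j)}a_j\quad(0\le i\le r+1),\qquad a_j\gtrsim\theta^{2j}.\tag{16}$$

Let $A=c^\circ/\|c^\circ\|_F$. Since $c$ has rank at most $b$, we have $\langle A,c\rangle\ge f\sqrt{1-b/D}\ge f/2$. Expanding the minors of $\rho+c$ gives
$$\langle m_j,A\rangle=\sum_{p=0}^j\sum_{q=0}^{j+1}I_{pq},\qquad I_{pq}=\mathbb E\Big[w\big\langle A\wedge c^{[p]}\wedge\rho^{[j-p]},\ c^{[q]}\wedge\rho^{[j+1-q]}\big\rangle\Big].$$
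There are four kinds of term.

*The bias $I_{00}$.* By (14) and (16),
$$|I_{00}|\lesssim\kappa\theta a_j/D+1/K\le fa_j/L_4+1/K.$$

*The signal $I_{01}$.* Put $A_\perp=P^\perp AP^\perp$ and use an orthonormal basis adapted to $V$. Every nonzero coefficient of $A_\perp\wedge\rho^{[j]}$ has exactly one row index and one column index outside $V$. In the corresponding coefficient of $c\wedge\rho^{[j]}$, both indices must come from $c$. Hence
$$\langle A_\perp\wedge\rho^{[j]},c\wedge\rho^{[j]}\rangle=e_j\langle A_\perp,c\rangle.$$
Since $\|A-A_\perp\|_F\le2\|AP\|_F$, Lemma B.2 gives
$$I_{01}=a_j\langle A,c\rangle+O\big(\kappa fa_j/\sqrt D+1/K\big).$$

*The term $I_{10}$, present when $j\ge1$.* We may replace $A$ by $PAP$, so the inner product is $O(f\|AP\|_F\sqrt{e_{j-1}e_{j+1}})$. By (16), $a_{j-1}a_{j+1}\le a_j^2$. Lemma B.2 then gives $|I_{10}|\lesssim\kappa fa_j/\sqrt D+1/K$.

*The terms with $p+q\ge2$.* By Cauchy–Schwarz and (16),
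$$|I_{pq}|\lesssim f^{p+q}\sqrt{a_{j-p}a_{j+1-q}}\le f^{p+q}\theta^{1-p-q}a_j\le\phi fa_j.$$

Choose $L_4$ large, and then $L_1$ and $D_0$ large. The four estimates give $\|m_j\|_F\ge fa_j/4-O(1/K)$. By (15) and (16), $fa_j\gtrsim L_5/\sqrt K$. Hence, for large $L_5$, on the event (12),
$$U_j\ge(fa_j)^2/100.\tag{17}$$

It remains to bound the right side of (1). For $i\le r$, the expansion of minors and (16) give
$$\mathbb E\xi_i\lesssim\sum_{p=0}^if^{2p}a_{i-p}\lesssim\theta^{2(i-j)}a_j.$$
Also $K^{-1/2}\le\theta^{2i}\lesssim\theta^{2(i-j)}a_j$, by (15) and (16). So on the event (12) we have $z_jz_{j+1}\lesssim\theta^2a_j^2$. This includes $j=r$, where $z_{r+1}=0$. The right side of (1) is therefore
$$\lesssim\frac{\kappa^2\theta^2a_j^2}{D^2}+\frac1K\lesssim\big(L_4^{-2}+L_5^{-2}\big)(fa_j)^2.$$
If $L_4$ and $L_5$ were chosen large enough, this is smaller than (17), and Step 2 rejects.

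With $c_1=L_1L_5$, the error of the second kind is thus at most $\alpha/4$. The stated bounds on $\varepsilon^*$ follow on combining this with Proposition 2.1. ∎
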